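# Sharp rates of ultimate efficiency of designs for multivariate diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a uniformly elliptic diffusion in any dimension, with smooth nonlinear coefficients and unknown parameters in both drift and volatility, we expand the Fisher information matrix with a remainder that is uniform over sampling designs. This extends the asymptotic information matrix found by Lacko (2013) for scalar linear equations and corrects its volatility entries. We then determine the smallest loss of ultimate efficiency attainable with $n$ observations. It equals $\kappa_1n^{-1}+o(n^{-1})$ with an explicit constant. For gradient models, which include all scalar ones, we find the next term $\kappa_2n^{-4/3}$. If $\kappa_1=0$, the loss is $\kappa_3n^{-2}+o(n^{-2})$. We also show that optimal designs need not exist, and we explain the low efficiencies observed in the Gompertz growth model.

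## 1. Introduction

Let a process $\{X(t)\}_{t\ge0}$ in $\mathbb R^d$ solve the Itô equation
$$dX(t)=f_{\alpha,\beta}(t,X(t))\,dt+\sigma_\beta(t,X(t))\,dW(t),\qquad X(0)=x_0(\alpha,\beta),\tag{1}$$
where $W$ is a $d$-dimensional Wiener process. The process is recorded at the times of a design $\tau$ from
$$\mathcal T_n=\{(t_1,\dots,t_n):T_*\le t_1<\dots<t_n\le T^*\},$$
on the experimental domain $\mathcal D=[T_*,T^*]$, $0<T_*<T^*$.

In the unknown parameter $\theta=(\alpha,\beta)$, the part $\alpha\in\mathbb R^p$ is of interest. The part $\beta\in\mathbb R^k$ is a nuisance, and $k=0$ means that the volatility is known. All quantities are evaluated at a fixed value $\theta^*$. We put $\Sigma=\sigma\sigma^\top$ and make two assumptions.

**(A)** The functions $x_0,f,\sigma$ are infinitely differentiable in all arguments. Locally uniformly in $(\theta,t)$, the first $x$-derivatives of $f$ and $\sigma$ are bounded, every derivative grows at most polynomially in $x$, and $\Sigma^{-1}$ is bounded.

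**(B)** No derivative of $\Sigma$ along a nonzero direction in $\beta$ vanishes identically on $\mathcal D\times\mathbb R^d$.

The ultimate efficiency of a design compares its information about $\alpha$ with that of the whole trajectory on $\mathcal D$, a benchmark proposed by Pázman (2007). Lacko (2013, Theorem 3) computed the benchmark for $d=1$, $f=a(t)+b(t)x$, $\sigma=\sigma(t)$ and scalar $\beta$. His result implies that the efficiency tends to one as the design fills $\mathcal D$, but it gives no rate.

We ask how much efficiency must be lost with $n$ observations in the general model (1). Sections 2 and 3 analyse a single transition. In Section 4, Theorem 1 expands the information of a given design, and Theorem 2 gives the minimal loss over all of $\mathcal T_n$ with exact constants. Sections 5 and 6 return to Lacko's model. To obtain rates we assume more smoothness than he does.

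Two lines of earlier work are closest. The first concerns regression with known error covariance. Sacks and Ylvisaker (1966, 1968) introduced asymptotically optimal quantile designs and found the $n^{-2}$ law, of which Theorem 2(c) is a nonlinear version. Dette, Konstantinou and Zhigljavsky (2017) construct designs by approximating the best continuous-time linear estimator.

The second line concerns discretely observed diffusions. For scalar stationary processes, Dacunha-Castelle and Florens-Zmirou (1986) and Aït-Sahalia and Mykland (2003) expanded the information in the sampling step. In that setting, our coefficient $Q$ and the first-order cost of an unknown constant volatility go back to these papers. Ning and Shimizu (2026) bound the loss in the scalar CKLS model with known volatility. They project the score of the trajectory and use an Itô primitive, as we do. In several dimensions, Gobet (2001, 2002) and Nguyen (2026) identify the leading information. The obstruction caused by Lévy areas is familiar from strong approximation (Clark and Cameron, 1980). We know of no earlier formula for the information lost in model (1), nor of a solution of the resulting design problem.

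We use the following *notation*. The gaps of a design are $\Delta_i=t_i-t_{i-1}$, and sums over $i$ run from $2$ to $n$. We write $\|\tau\|=\max\Delta_i$ and $\Delta^{(j)}=\sum\Delta_i^j$. A design is *anchored* if $t_1=T_*$ and $t_n=T^*$. Integrals in $t$ without limits are over $\mathcal D$, whose length is $|\mathcal D|$. For matrices, $\langle Y,B\rangle=\operatorname{tr}(Y^\top B)$, $|B|^2=\langle B,B\rangle$, and $\succeq$ is the Loewner order. For a vector field $w$, $\nabla w$ is its Jacobian matrix in $x$. Finally, $\mathcal L=\partial_t+f^\top\nabla+\frac12\operatorname{tr}(\Sigma\nabla^2)$.

## 2. Local model for observations

Consider a step of length $h=\varepsilon^2$ from the state $x$ at time $t$, and write $X(t+\varepsilon^2s)=x+\varepsilon Z(s)$. After rescaling the Wiener process,
$$dZ(s)=\varepsilon f(t+\varepsilon^2s,x+\varepsilon Z(s))\,ds+\sigma(t+\varepsilon^2s,x+\varepsilon Z(s))\,dW(s),\qquad Z(0)=0.\tag{2}$$
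As in Watanabe (1987), we let $\varepsilon$ be any real number and regard $\zeta=(\theta,t,x,\varepsilon)$ as a parameter.

Call a bound *moderate* if it has the form $c(1+|x|)^c$, locally uniformly in $(\theta,t,\varepsilon)$. Such bounds can be averaged over $x=X(t)$, because $X$ has bounded moments of all orders on $\mathcal D$. Below, $O$-terms depending on $x$ have moderate constants, and for random variables they refer to the $L^2$ norm. The basic estimate $Z(s)=\sigma(t,x)W(s)+O(\varepsilon)$, $0\le s\le 1$, holds in every $L^j$.

**Lemma 1.** *The variable $Z(1)$ has a positive density $q(\zeta,z)$, smooth in $(\zeta,z)$. For every derivative $\partial$ in $\zeta$, of any order, and every $j\ge1$, the integral $\int|\partial q/q|^jq\,dz$ has a moderate bound.*

*Proof.* The solution of (2) is smooth in $\zeta$ and in the sense of Malliavin; see Kusuoka and Stroock (1984). Each derivative solves a linear equation with bounded homogeneous coefficients, whose remaining terms are polynomially bounded in $x$, $Z$ and derivatives of lower order. By induction, all Malliavin–Sobolev norms of $Z(1)$ and of its $\zeta$-derivatives have moderate bounds.

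Let $\Psi_s$ be the Jacobian of the flow of (2) from time $s$ to time $1$. The Lipschitz constants in (2) are bounded, so $\Psi_s^{-1}$ has bounded moments. The Malliavin matrix $\Xi=\int_0^1\Psi_s\Sigma\Psi_s^\top ds$ satisfies $|\Xi^{-1}|\le c\int_0^1|\Psi_s^{-1}|^2ds$. Hence $\Xi^{-1}$ has bounded moments too.

We use integration by parts in the following form (Nualart, 2006, Proposition 2.1.4). For a Malliavin-smooth variable $U$ and a multi-index $\nu$, there is a variable $U_\nu$ such that
$$E[U\,\partial_z^\nu\phi(Z(1))]=E[U_\nu\,\phi(Z(1))]$$
for all smooth $\phi$ that are bounded together with their derivatives. Each $L^j$ norm of $U_\nu$ is bounded by a polynomial in finitely many Sobolev norms of $U$ and $Z(1)$ and moments of $\Xi^{-1}$.

Taking complex exponentials for $\phi$ shows that the characteristic function of $Z(1)$ and its $\zeta$-derivatives decay faster than any power. Thus $q$ exists and is smooth.

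By scaling, the density of $Z(s)$ is smooth in $(s,z)$ for $s>0$. It is a nonnegative solution of the forward equation. By the strong maximum principle (Friedman, 1964, Chapter 2), a zero at $s=1$ would force it to vanish at all earlier times. Hence $q>0$.

Finally, the chain rule and integration by parts give $\partial E\phi(Z(1))=E[U'\phi(Z(1))]$, where $U'$ has moderate moments. Therefore $\partial q/q=E[U'\mid Z(1)=z]$, and Jensen's inequality completes the proof. ∎

If a function equals $q$ times a polynomial in $z$ and the ratios $\partial q/q$, then all its $\zeta$-derivatives have the same form. By Lemma 1 their $L^1(dz)$ norms have moderate bounds. Fubini's theorem then permits differentiation under the integral sign to every order.

Fix $u\in\mathbb R^p$ and let $\partial_u$ be the derivative in $\alpha$ along $u$. Put
$$w=\Sigma^{-1}\partial_uf,\qquad S=\partial_u\ln q,\qquad N=\varepsilon\int_0^1(w^\top\sigma)(t+\varepsilon^2s,x+\varepsilon Z(s))\,dW(s).$$
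The variable $N$ is the score of the continuously observed step. The next lemma converts an expansion of $N$ into an expansion of $S$.

**Lemma 2.** *We have $S(Z(1))=E[N\mid Z(1)]$. Suppose further that $T_*\le t<T^*$ and that, for some $j\ge1$ and $0\le\varepsilon\le\sqrt{T^*-t}$,*
$$N=P(\varepsilon,Z(1))+\varepsilon^jA+O(\varepsilon^{j+1}).$$
*Here $P$ is smooth, each of its $\varepsilon$-derivatives of order $\geq 0$ is polynomially bounded in $(x,z)$, the variable $A=O(1)$ does not depend on $\varepsilon$, and $E[A\mid W(1)]=0$. Then*
$$S(Z(1))=P(\varepsilon,Z(1))+O(\varepsilon^{j+1}),\qquad EN^2-ES(Z(1))^2=\varepsilon^{2j}EA^2+O(\varepsilon^{2j+1}).$$

*Proof.* Since $\sigma$ does not depend on $\alpha$, we have $\partial_uZ(1)=\varepsilon\int_0^1\Psi_s\sigma\sigma^\top w\,ds$. The Malliavin derivative of $Z(1)$ at time $s$ is $\Psi_s\sigma$. Its duality with the Itô integral gives $\partial_uE\phi(Z(1))=E[N\phi(Z(1))]$, which proves the first statement.

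For smooth compactly supported $\phi$ it follows that, as $\varepsilon\downarrow0$,
$$\int(S-P)q\phi\,dz=\varepsilon^jE[A\,\phi(\sigma(t,x)W(1))]+O(\varepsilon^{j+1})=O(\varepsilon^{j+1}).$$
So the $\varepsilon$-derivatives of orders $0,\dots,j$ of the smooth function $(S-P)q$ vanish at $\varepsilon=0$, for every $z$. Since $q>0$, the same is true of $(S-P)\sqrt q$.

The derivative of order $j+1$ of $(S-P)\sqrt q$ is $\sqrt q$ times a polynomial in the ratios $\partial q/q$ and the derivatives of $P$. By Lemma 1 its $L^2(dz)$ norm has a moderate bound. Taylor's formula and Minkowski's inequality give the expansion of $S$. The last assertion follows from $EN^2-ES(Z(1))^2=E(N-S(Z(1)))^2$. ∎

## 3. Fisher information matrix and non-existence of optimal designs

Let $\mathcal I(\tau)$ be the Fisher information matrix of $X(t_1),\dots,X(t_n)$. The information about $\alpha$ is the Schur complement
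$$\mathcal J(\tau)=\mathcal I_{\alpha\alpha}-\mathcal I_{\alpha\beta}\mathcal I_{\beta\beta}^-\mathcal I_{\beta\alpha}.$$
Both matrices are nondecreasing in the Loewner order when points are added. The scores of successive transitions are martingale differences, so, as in Lacko (2013, Lemma 2),
$$\mathcal I(\tau)=\mathcal I(t_1)+\sum K(t_{i-1},\Delta_i),\qquad K(t,\varepsilon^2)=E\left[\int\frac{\partial_\theta q\,\partial_\theta q^\top}{q}\,dz\,\Big|_{x=X(t)}\right].\tag{3}$$
The matrix $\mathcal I(t_1)$ is finite, by the proof of Lemma 1 applied to $X(t_1)$.

For $j=1,\dots,p$ define
$$w_j=\Sigma^{-1}\partial_{\alpha_j}f,\qquad F_j=\nabla w_j-(\nabla w_j)^\top,\qquad \chi_j=\partial_tw_j+\nabla\Big(f^\top w_j+\tfrac12\operatorname{tr}(\Sigma\nabla w_j)\Big).$$
With all functions evaluated at $(t,X(t))$, put
$$\begin{aligned}
M_{jl}(t)&=E[w_j^\top\Sigma w_l],&\Gamma_{jl}(t)&=E\big[w_j^\top\partial_{\beta_l}f+\tfrac12\operatorname{tr}(\partial_{\beta_l}\Sigma\,\nabla w_j)\big],\\
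R_{jl}(t)&=\tfrac18E\operatorname{tr}(F_j\Sigma F_l^\top\Sigma),&V_{jl}(t)&=\tfrac12E\operatorname{tr}(\Sigma^{-1}\partial_{\beta_j}\Sigma\,\Sigma^{-1}\partial_{\beta_l}\Sigma),\\
Q_{jl}(t)&=\tfrac1{12}E[\chi_j^\top\Sigma\chi_l].
\end{aligned}$$
The matrices $M,R,Q,V$ are nonnegative definite. Since $X(t)$ has a positive density, (B) says that $\int V\,dt$ is positive definite.

We call $u$ a *gradient direction* if $\sum_ju_jF_j=0$ on $\mathcal D\times\mathbb R^d$. By positivity of the density, this is equivalent to $u^\top Ru\equiv0$ on $\mathcal D$. For $d=1$ every direction is a gradient direction.

**Proposition 1.** *Uniformly for $T_*\le t<t+h\le T^*$,*
$$K(t,h)=\begin{pmatrix}0&0\\0&V(t)\end{pmatrix}+hK_1(t)+O(h^2),\qquad K_1=\begin{pmatrix}M&\Gamma\\\Gamma^\top&H\end{pmatrix},\tag{4}$$
*where $K_1$ is smooth and $H$ is given by (7) below. The matrix $\Lambda(t,h)=\int_t^{t+h}M(s)\,ds-K_{\alpha\alpha}(t,h)$ is nonnegative definite, and*
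$$\Lambda(t,h)=h^2R(t)+O(h^3).\tag{5}$$
*For a gradient direction $u$,*
$$u^\top\Lambda(t,h)u=h^3u^\top Q(t)u+O(h^4).\tag{6}$$

*Proof.* By Lemma 1, the inner integral in (3) is smooth in $(t,x,\varepsilon)$, and its derivatives have moderate bounds. It is even in $\varepsilon$, because (2) is invariant under $(\varepsilon,W,Z)\mapsto(-\varepsilon,-W,-Z)$. Dynkin's formula shows that averaging over $X(t)$ preserves smoothness. Consequently $K$ and $\Lambda$ have expansions to every order in *integer* powers of $h$, with smooth coefficients and uniform remainders. It remains to identify the coefficients.

At $\varepsilon=0$ the density $q$ is the centred normal density $q_0$ with covariance $\Sigma(t,x)$. This gives the first term of (4). By Itô's isometry, $u^\top\Lambda u$ is the average over $x=X(t)$ of $EN^2-ES(Z(1))^2\ge0$. In what follows, $F=\sum u_jF_j$ and $\chi=\sum u_j\chi_j$, and coefficients without arguments are taken at $(t,x)$.

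*The drift block.* Expanding $w$ in the definition of $N$ and using (2), we get
$$N=\varepsilon w^\top(Z(1)-\varepsilon f)+\varepsilon^2\int_0^1(\sigma^\top\nabla w\,\sigma W(s))^\top dW(s)+O(\varepsilon^3).$$
Split $\nabla w$ into its symmetric and antisymmetric parts, and integrate the first by Itô's formula. This gives the expansion required in Lemma 2, with $j=2$ and
$$P=\varepsilon w^\top(z-\varepsilon f)+\frac{\varepsilon^2}2\big(z^\top\nabla w\,z-\operatorname{tr}(\Sigma\nabla w)\big),\qquad A=\frac12\int_0^1(\sigma^\top F\sigma W)^\top dW.$$
The variable $A$ is a combination of Lévy areas. Replacing $W(s)$ by $W(1)-W(1-s)$ preserves the Wiener measure and the endpoint, and changes the sign of $A$. Hence $E[A\mid W(1)]=0$. Since $EA^2=\frac18|\sigma^\top F\sigma|^2$, Lemma 2 yields (5), and with it the block $M$ of $K_1$.

*The mixed block.* By Lemma 2,
$$\int S\,\partial_{\beta_l}q\,dz=\int P\,\partial_{\beta_l}q\,dz+O(\varepsilon^3).$$
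The moments $EZ(1)=\varepsilon f+O(\varepsilon^2)$ and $EZ(1)Z(1)^\top=\Sigma+O(\varepsilon)$ are smooth in $\zeta$, so these expansions may be differentiated in $\beta_l$. The last integral therefore equals
$$\varepsilon^2\big[w^\top\partial_{\beta_l}f+\tfrac12\operatorname{tr}(\partial_{\beta_l}\Sigma\,\nabla w)\big]+O(\varepsilon^3),$$
which identifies $\Gamma$.

*Gradient directions.* Put $U(t,x)=\int_0^1w(t,sx)^\top x\,ds$. On $\mathcal D\times\mathbb R^d$ we have $\nabla U=w$ and $\nabla\mathcal LU=\chi$. Itô's formula gives
$$N=U(t+\varepsilon^2,x+\varepsilon Z(1))-U(t,x)-\varepsilon^2\int_0^1\mathcal LU(t+\varepsilon^2s,x+\varepsilon Z(s))\,ds.$$
Expanding the integrand, we obtain the expansion required in Lemma 2, now with $j=3$ and
$$P=U(t+\varepsilon^2,x+\varepsilon z)-U-\varepsilon^2\mathcal LU-\tfrac12\varepsilon^3\chi^\top z,\qquad A=-\chi^\top\sigma\int_0^1(W(s)-sW(1))\,ds.$$
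The Brownian bridge is independent of $W(1)$, and $EA^2=\chi^\top\Sigma\chi/12$. This proves (6).

*The volatility block.* Let a dot denote the derivative in $\beta$ along $v\in\mathbb R^k$. Hold fixed the matrix $\Omega=\Sigma^{-1}\dot\Sigma\Sigma^{-1}$ and the function $\phi(y)=\frac12(y-x)^\top\Omega(y-x)$. At $\varepsilon=0$ the score $\dot q/q$ is $S_0=\frac12z^\top\Omega z-\frac12\operatorname{tr}(\Omega\Sigma)$. We have the identity
$$\int\frac{\dot q^2}q\,dz=2\int S_0\dot q\,dz-\int S_0^2q\,dz+\int\Big(\frac{\dot q}q-S_0\Big)^2q\,dz.$$
The last term is $h\int\dot\pi^2q_0\,dz+O(h^{3/2})$, where $\pi=\partial_\varepsilon\ln q|_{\varepsilon=0}$. Duhamel's formula for (2) shows that $\pi$ is the cubic polynomial given by
$$\pi q_0=-\sum_jf_j\,\partial_{z_j}q_0-\frac14\sum_{i,j,l,m}\Sigma_{il}\,\partial_{x_l}\Sigma_{jm}\,\partial_{z_i}\partial_{z_j}\partial_{z_m}q_0.$$
The other two terms are determined by Dynkin's expansions
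$$E\phi=h\mathcal L\phi+\tfrac{h^2}2\mathcal L^2\phi+O(h^3),\qquad E\phi^2=\tfrac{h^2}2\mathcal L^2(\phi^2)+\tfrac{h^3}6\mathcal L^3(\phi^2)+O(h^4),$$
where $\phi$ is evaluated at $X(t+h)$ on the left and at $y=x$ on the right. Collecting the coefficients of $h$ and setting $x=X(t)$ gives
$$v^\top H(t)v=E\Big[(\mathcal L^2\phi)^{\textstyle\cdot}+\tfrac12\operatorname{tr}(\Omega\Sigma)\,\mathcal L^2\phi-\tfrac16\mathcal L^3(\phi^2)+\int\dot\pi^2q_0\,dz\Big].\tag{7}$$
∎

By (4), an arbitrarily short step carries information $V(t)$ about $\beta$, whereas a repeated observation carries none. Lacko (2013, Theorem 2) shows that a design with repeated times is dominated by one with distinct times, and concludes that optimal designs exist. Because of this discontinuity the conclusion can fail, even in his model.

**Proposition 2.** *Let $dX=(\alpha+\beta)\,dt+e^{\beta t/2}dW$, $X(0)=0$ and $\beta^*=0$. For every $n\ge2$, neither $\mathcal J$ nor $\det\mathcal I$ attains its supremum on $\mathcal T_n$.*

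*Proof.* Put $t_0=0$ and $m=\frac18\sum_{i=1}^n(t_{i-1}+t_i)^2$. The increments are independent and normal, which gives $\mathcal I_{\alpha\alpha}=\mathcal I_{\alpha\beta}=t_n$ and $\mathcal I_{\beta\beta}=t_n+m$. Hence $\det\mathcal I=t_nm$ and $\mathcal J=t_nm/(t_n+m)$. Both increase strictly when $t_{n-1}$ moves towards $t_n$. ∎

We therefore work with suprema over $\mathcal T_n$.

## 4. Ultimate efficiency and its optimal rate

Define
$$\mathcal I_\infty=\mathcal I(T_*)+\int K_1\,dt,\qquad \mathcal J_\infty=\mathcal I_{\alpha\alpha}(T_*)+\int M\,dt,\qquad C=\mathcal I_{\alpha\beta}(T_*)+\int\Gamma\,dt.$$
For an anchored design put
$$D(\tau)=\mathcal J_\infty-\mathcal J(\tau),\qquad \Lambda(\tau)=\sum\Lambda(t_{i-1},\Delta_i),\qquad V_\tau=\sum V(t_{i-1}).$$
By (3), $\Lambda(\tau)=\mathcal J_\infty-\mathcal I_{\alpha\alpha}(\tau)$. Thus $\Lambda(\tau)$ does not increase when points are added, and
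$$0\preceq D(\tau)=\Lambda(\tau)+\mathcal I_{\alpha\beta}\mathcal I_{\beta\beta}^-\mathcal I_{\beta\alpha}\preceq\mathcal J_\infty.\tag{8}$$
For $k=0$, all terms and conditions involving $\beta$ are omitted.

**Theorem 1.** *Assume (A) and (B). The following estimates are uniform in $n$ and in the anchored design $\tau\in\mathcal T_n$.*

*(a) We have $D(\tau)=O(\|\tau\|)$ and*
$$\mathcal I(\tau)=\begin{pmatrix}0&0\\0&V_\tau\end{pmatrix}+\mathcal I_\infty+O(\Delta^{(2)}).$$

*(b) Fix $c>0$. If $V_\tau\succeq cnI_k$, then*
$$D(\tau)=\sum R(t_{i-1})\Delta_i^2+CV_\tau^{-1}C^\top+O(\Delta^{(3)}).$$

*(c) If, in addition, $u$ is a gradient direction with $C^\top u=0$, then*
$$u^\top D(\tau)u=\sum u^\top Q(t_{i-1})u\,\Delta_i^3+O(\Delta^{(4)}).$$

*Proof.* Sum (4) over the gaps. The Riemann sum of $K_1$ differs from its integral by $O(\Delta^{(2)})$, which gives the expansion in (a).

For small $\|\tau\|$ we have $\|\tau\|V_\tau\succeq\sum V(t_{i-1})\Delta_i\succeq\frac12\int V\,dt$. Hence $\mathcal I_{\beta\beta}^{-1}=O(\|\tau\|)$, and (5) and (8) give $D(\tau)=O(\|\tau\|)$. For the other designs this bound holds because $D(\tau)$ is bounded.

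Hölder's inequality gives
$$n^{-1}=O(\Delta^{(2)}),\qquad(\Delta^{(2)})^2=O(\Delta^{(3)}),\qquad(\Delta^{(2)})^3=O(\Delta^{(4)}).$$
In particular, (b) and (c) are trivial for bounded $n$. For large $n$, part (a) yields $\mathcal I_{\alpha\beta}=C+O(\Delta^{(2)})$ and $\mathcal I_{\beta\beta}^{-1}=V_\tau^{-1}+O(n^{-2})$. The second summand in (8) is therefore $CV_\tau^{-1}C^\top+O(\Delta^{(2)}/n)$, and (5) proves (b). If $C^\top u=0$, the quadratic form of that summand at $u$ is $O((\Delta^{(2)})^2/n)$, and (6) proves (c). ∎

Part (b) exhibits two losses of order $1/n$. One comes from estimating the volatility. The other comes from the unobserved Lévy areas and occurs only for $d\ge2$. For example, the planar equation $dX=\alpha(-X_2,X_1)^\top dt+dW$ has $R\equiv1$.

Now let $\Phi$ be an information function in the sense of Pukelsheim (1993); in particular, it is concave and Loewner isotonic. We add a third assumption.

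**(C)** The matrix $\mathcal J_\infty$ is positive definite, and $\Phi$ is twice continuously differentiable near it.

The condition on $\Phi$ holds for D-, A- and $c$-optimality. It holds for E-optimality when the least eigenvalue of $\mathcal J_\infty$ is simple.

**Definition 1.** The ultimate efficiency of a design (Lacko, 2013) and the minimal loss with $n$ observations are
$$\operatorname{ueff}(\tau)=\frac{\Phi[\mathcal J(\tau)]}{\Phi[\mathcal J_\infty]},\qquad\delta_n=1-\sup_{\tau\in\mathcal T_n}\operatorname{ueff}(\tau).$$

Let $G\succeq0$ be the gradient of $\ln\Phi$ at $\mathcal J_\infty$, and put
$$r(t)=\langle G,R(t)\rangle,\qquad g(t)=\langle G,Q(t)\rangle,\qquad B=C^\top G^{1/2}.$$
If $r\equiv0$, every column of $G^{1/2}$ is a gradient direction. For an anchored design let
$$\ell=\langle G,D(\tau)\rangle,\qquad\lambda=\langle G,\Lambda(\tau)\rangle,\qquad B_\tau=\mathcal I_{\beta\alpha}(\tau)G^{1/2}.$$
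Completing the square in (8) gives
$$\ell=\lambda+\max_{Y\in\mathbb R^{k\times p}}\big\{2\langle Y,B_\tau\rangle-\langle Y,\mathcal I_{\beta\beta}(\tau)Y\rangle\big\}.\tag{9}$$

**Lemma 3.** *Every anchored design satisfies $1-\operatorname{ueff}(\tau)\ge\ell$. As $\|\tau\|\to0$,*
$$1-\operatorname{ueff}(\tau)=\ell+O(\ell\|\tau\|)+o(\|\tau\|^2).$$

*Proof.* The inequality follows from concavity. Write $D=D(\tau)$, let $\Pi$ be the orthogonal projection onto $\ker G$, and put $D_0=\Pi D\Pi\succeq0$. On $s\ge0$ the function $\Phi[\mathcal J_\infty+sD_0]$ is concave and nondecreasing, with zero slope at $0$. It is therefore constant. The Hessian of $\Phi$ at $\mathcal J_\infty$ is semidefinite, so it annihilates $D_0$.

The quadratic Taylor term of $\Phi[\mathcal J_\infty-D]$ is thus $O(|D-D_0|^2)$. Since $D\succeq0$, we have $|D-D_0|^2=O(|D|\ell)$. The Taylor remainder is $o(|D|^2)$, and $D=O(\|\tau\|)$ by Theorem 1(a). ∎

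A lower bound for $\delta_n$ must also cover designs with large gaps or tight clusters. The next two lemmas place no restriction on the gaps.

**Lemma 4.** *Uniformly over all anchored designs, $|B_\tau-B|=O(\lambda^{1/3})$.*

*Proof.* Form $\tau'$ by adding to $\tau$ the points that divide $\mathcal D$ into $m$ equal parts. Theorem 1(a) gives $B_{\tau'}-B=O(1/m)$.

The matrix $\mathcal I(\tau')-\mathcal I(\tau)$ is nonnegative definite. Its $\alpha\alpha$ block is at most $\Lambda(\tau)$. Its $\beta\beta$ block is $O(m)$, since each new point replaces one bounded summand of (3) by two. The Cauchy–Schwarz inequality gives $B_{\tau'}-B_\tau=O(\sqrt{m\lambda})$.

As $\lambda$ is bounded, the choice $m=\lceil\lambda^{-1/3}\rceil$ proves the lemma. If $\lambda=0$, let $m\to\infty$. ∎

**Lemma 5.** *Let $(\nu,e)=(1,r)$, or let $r\equiv0$ and $(\nu,e)=(2,g)$. Put $c_1=2$ and $c_2=3\cdot2^{-2/3}$, and let $\omega\ge0$ be continuous on $\mathcal D$. As $\eta\downarrow0$, uniformly over anchored designs of all sizes,*
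$$\lambda+\eta^{\nu+1}\sum\omega(t_{i-1})\ge\eta^\nu\Big(c_\nu\int e^{1/(\nu+1)}\omega^{\nu/(\nu+1)}dt-o(1)\Big).$$

*Proof.* Fix $\gamma>0$. By adding at most $\gamma|\mathcal D|/\eta$ points we can make all gaps at most $\eta/\gamma$. This does not increase $\lambda$, so it increases the left side by at most $\eta^\nu\gamma|\mathcal D|\max\omega$.

For the refined design, (5) or (6) gives
$$\lambda=\sum e(t_{i-1})\Delta_i^{\nu+1}+O\big((\eta/\gamma)^{\nu+1}\big).$$
To each gap apply the arithmetic–geometric mean inequality
$$e\Delta^{\nu+1}+\eta^{\nu+1}\omega\ge c_\nu\eta^\nu e^{1/(\nu+1)}\omega^{\nu/(\nu+1)}\Delta.$$
The resulting Riemann sums converge uniformly as $\eta\downarrow0$. Finally let $\gamma\downarrow0$. ∎

For $Y\in\mathbb R^{k\times p}$ put $v_Y(t)=\langle Y,V(t)Y\rangle$ and $\mu_Y=\max_{\mathcal D}v_Y$. By (B), $\mu_Y\ge c|Y|^2$ for some $c>0$. The maximisers of the concave function $2\langle Y,B\rangle-\mu_Y$ therefore form a nonempty compact convex set $\mathcal Y$. We write $V[\rho]=\int V\rho\,dt$ for a function $\rho$, and $V[\xi]=\int V\,d\xi$ for a measure $\xi$.

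**Theorem 2.** *Assume (A), (B) and (C).*

*(a) We have $\delta_n=\kappa_1n^{-1}+o(n^{-1})$, where*
$$\begin{aligned}\kappa_1&=\inf_\rho\Big\{\int\frac r\rho\,dt+\langle B,V[\rho]^{-1}B\rangle\Big\}\\&=\max_{Y,\ \mu\ge\mu_Y}\Big\{2\langle Y,B\rangle-\mu+2\int\sqrt{r\,(\mu-v_Y)}\,dt\Big\}\end{aligned}\tag{10}$$
*and $\rho$ ranges over positive continuous probability densities on $\mathcal D$. The constant $\kappa_1$ is zero if and only if $r\equiv0$ and $B=0$.*

*(b) If $r\equiv0$, and in particular if $d=1$, then*
$$\delta_n=\kappa_1n^{-1}+\kappa_2n^{-4/3}+o(n^{-4/3}),\qquad\kappa_2=\frac3{2^{2/3}}\max_{Y\in\mathcal Y}\int g^{1/3}(\kappa_1-v_Y)^{2/3}dt.$$
*Moreover, let $Y\in\mathcal Y$. Any sequence of $n$-point designs with $1-\operatorname{ueff}\le\kappa_1n^{-1}+O(n^{-4/3})$ has only $O(n^{2/3})$ points outside any fixed neighbourhood of $\{t:v_Y(t)=\kappa_1\}$.*

*(c) If $\kappa_1=0$, then*
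$$\delta_n=\kappa_3n^{-2}+o(n^{-2}),\qquad\kappa_3=\Big(\int g^{1/3}dt\Big)^3.$$

*Proof.* The variable $Y$ plays the same role as in the classical duality for linear design criteria (Elfving, 1952; Pukelsheim, 1993). We use the following minimax theorem (Aubin and Ekeland, 1984, Section 6.2). Let a real function $\mathcal F(\rho,y)$ be convex in $\rho$ on a convex set, and concave and continuous in $y$ on a closed convex subset of a Euclidean space. If $\mathcal F(\rho,\cdot)$ has compact upper level sets for some $\rho$, then $\inf_\rho\sup_y\mathcal F=\max_y\inf_\rho\mathcal F$.

*The two formulas in (10).* For positive continuous $\rho$, not necessarily normalised, and for $\mu\ge0$, put
$$\mathcal F(\rho,Y,\mu)=2\langle Y,B\rangle-\mu+\int\Big(\frac r\rho+(\mu-v_Y)\rho\Big)dt.$$
The compactness condition holds at $\rho=1/(2|\mathcal D|)$.

The supremum over $(Y,\mu)$ is infinite if $\int\rho\,dt>1$. Otherwise it is the expression in the first line of (10), which does not increase when $\rho$ is scaled up.

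The infimum over $\rho$ is $-\infty$ if $\mu<\mu_Y$. Otherwise it is the expression in the second line, approached by $\rho^2=(r+\gamma)/(\mu-v_Y+\gamma)$ as $\gamma\downarrow0$. This proves the equality in (10).

In the first line of (10), the first summand is at least $(\int\sqrt r\,dt)^2$ and the second is at least a fixed positive multiple of $|B|^2$. This settles when $\kappa_1=0$.

If $r\equiv0$, then $\kappa_1=\max_Y\{2\langle Y,B\rangle-\mu_Y\}$. Optimising over scalar multiples of a maximiser shows that
$$\langle Y,B\rangle=\mu_Y=\kappa_1\qquad(Y\in\mathcal Y).\tag{11}$$

*Lower bounds.* Adding $T_*$ and $T^*$ to a design does not reduce its efficiency. By Lemma 3 it suffices to bound $\ell$ for anchored designs with at most $n+1$ gaps.

Fix $Y$, $\mu\ge\mu_Y$ and $0<\gamma<1$, and insert $Y/n$ in (9). Lemma 4 and the relation $\mathcal I_{\beta\beta}=V_\tau+O(1)$ give
$$\ell\ge\lambda+\frac{2\langle Y,B\rangle-\mu}n+\frac1{n^2}\sum(\mu-v_Y(t_{i-1}))-O\Big(\frac{\lambda^{1/3}}n+\frac1{n^2}\Big).$$
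By Young's inequality the error is at most $\gamma\lambda+O(n^{-3/2})$, with a constant depending on $\gamma$. Hence
$$\ell\ge\frac{2\langle Y,B\rangle-\mu}n+(1-\gamma)\Big[\lambda+\frac1{n^2}\sum(\mu-v_Y(t_{i-1}))\Big]-O(n^{-3/2}).\tag{12}$$

For (a), take a maximiser in (10) and apply Lemma 5 with $\nu=1$, $\eta=1/n$ and $\omega=\mu-v_Y$. For (b), take $Y\in\mathcal Y$ and $\mu=\kappa_1$, and apply it with $\nu=2$, $\eta=n^{-2/3}$ and $\omega=\kappa_1-v_Y$. In both cases let $n\to\infty$ and then $\gamma\downarrow0$.

For the designs in the last assertion of (b), inequality (12) gives $\sum(\kappa_1-v_Y(t_{i-1}))=O(n^{2/3})$. The summands are nonnegative, and they are bounded away from zero outside the given neighbourhood. This proves that assertion.

For (c), apply Lemma 5 with $\nu=2$, $\eta=1/n$ and $\omega\equiv2\kappa_3$. It gives $\ell\ge\lambda\ge n^{-2}(3\kappa_3-2\kappa_3-o(1))$.

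*Upper bounds in (a) and (c).* Let $\rho$ be a positive continuous probability density. Its quantile design is defined by $\int_{T_*}^{t_i}\rho\,dt=(i-1)/(n-1)$. This design satisfies $n\Delta_i\rho(t_{i-1})\to1$ uniformly in $i$, and $V_\tau/n\to V[\rho]$. Theorem 1(b) and Lemma 3 yield
$$n(1-\operatorname{ueff})\to\int\frac r\rho\,dt+\langle B,V[\rho]^{-1}B\rangle,$$
which completes (a).

If $\kappa_1=0$, Theorem 1(c) applies to each column of $G^{1/2}$. Together with Lemma 3 it gives $n^2(1-\operatorname{ueff})\to\int g\rho^{-2}dt$. Take $\rho$ proportional to $(g+\gamma)^{1/3}$ and let $\gamma\downarrow0$ to obtain (c).

*Upper bound in (b).* Fix a positive continuous $\rho$, and put $\bar\rho=\int\rho\,dt$. Start from the quantile design of $\rho/\bar\rho$ with $m=\lceil\bar\rho n^{2/3}\rceil$ gaps. By (6), this design and all its refinements satisfy
$$\|\tau\|=O(n^{-2/3}),\qquad\lambda\le n^{-4/3}\Big(\int g\rho^{-2}dt+o(1)\Big).\tag{13}$$

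Let $\xi$ be a probability measure on $\mathcal D$. By Carathéodory's theorem, we may assume without changing $V[\xi]$ that it has at most $k^2+1$ support points. Allocate the remaining $n-m-1$ observations to these points in proportion to their weights, with rounding. Place them at distinct unused times within $1/n$ of the support points. Theorem 1(a) gives, uniformly in $\xi$,
$$\mathcal I_{\beta\beta}=(n-\bar\rho n^{2/3})V[\xi]+n^{2/3}V[\rho]+o(n^{2/3}).$$
Since $V[\rho]$ is positive definite, there are numbers $\gamma_n\to0$, independent of $\xi$, such that
$$\mathcal I_{\beta\beta}\succeq nV_n(\xi),\qquad V_n(\xi)=(1-\bar\rho n^{-1/3})V[\xi]+n^{-1/3}(1-\gamma_n)V[\rho].$$

Choose $\xi$ to minimise $\langle B,V_n(\xi)^{-1}B\rangle$, and call the minimum $b_n$. The minimax theorem, applied to $2\langle Y,B\rangle-\langle Y,V_n(\xi)Y\rangle$, gives for large $n$
$$b_n=\max_Y\Big\{2\langle Y,B\rangle-\mu_Y+n^{-1/3}\int\big(\mu_Y-(1-\gamma_n)v_Y\big)\rho\,dt\Big\}.$$
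The last term is $O(n^{-1/3}|Y|^2)$. The maximisers are therefore bounded, and all their limit points lie in $\mathcal Y$. The first two terms sum to at most $\kappa_1$. Using (11) we obtain
$$b_n\le\kappa_1+n^{-1/3}\Big(\max_{Y\in\mathcal Y}\int(\kappa_1-v_Y)\rho\,dt+o(1)\Big).\tag{14}$$

We have $B_\tau-B=O(n^{-2/3})$ by Theorem 1(a), and $\mathcal I_{\beta\beta}^{-1/2}=O(n^{-1/3})$. Consequently
$$\ell-\lambda=|\mathcal I_{\beta\beta}^{-1/2}B_\tau|^2\le\big(\sqrt{b_n/n}+O(n^{-1})\big)^2=\frac{b_n}n+O(n^{-3/2}).$$
Combining this with (13), (14) and Lemma 3 gives
$$\limsup_{n\to\infty}n^{4/3}\Big(\delta_n-\frac{\kappa_1}n\Big)\le\inf_\rho\max_{Y\in\mathcal Y}\int\Big(\frac g{\rho^2}+(\kappa_1-v_Y)\rho\Big)dt.$$
The integral is convex in $\rho$ and concave in $Y$, and $\mathcal Y$ is compact and convex. So the infimum and the maximum may be exchanged. For fixed $Y$, the choice $\rho^3=2(g+\gamma)/(\kappa_1-v_Y+\gamma)$ with $\gamma\downarrow0$ shows that the infimum is at most $c_2\int g^{1/3}(\kappa_1-v_Y)^{2/3}dt$. The right side is thus at most $\kappa_2$. ∎

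## 5. Consequences for processes of Ornstein–Uhlenbeck type

Fisher information is unchanged by one-to-one transformations of the observations that do not involve $\theta$. Theorems 1 and 2 therefore hold for every process that such a transformation brings to the form (1). Subject to (A)–(C), this includes the processes of Ornstein–Uhlenbeck type of Lacko (2013). For them the constants take a simple form.

**Corollary 1.** *Assume (A)–(C) with $d=k=1$, and let $V_{\max}=\max_{\mathcal D}V$. Then $\kappa_1=C^\top GC/V_{\max}$ and*
$$\delta_n=\frac{\kappa_1}n+\frac{3(\kappa_1/2)^{2/3}}{n^{4/3}}\int g^{1/3}\Big(1-\frac V{V_{\max}}\Big)^{2/3}dt+o(n^{-4/3}).$$
*The anchored equidistant design has loss $C^\top GC/(n\bar V)+O(n^{-2})$, where $\bar V$ is the mean of $V$ over $\mathcal D$.*

*Proof.* Here $r\equiv0$ and $v_Y=V|Y|^2$, so $\mathcal Y=\{B/V_{\max}\}$. Apply Theorem 2(b). The last statement follows from Theorem 1(b) and Lemma 3. ∎

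For the linear equation $dX=[a(t)+b(t)X]\,dt+\sigma(t)\,dW$, the coefficients are
$$V=\tfrac12(\partial_\beta\ln\sigma^2)^2,\qquad\Gamma=\frac{E[\partial_\alpha f\,\partial_\beta f]}{\sigma^2}+\tfrac12\,\partial_\alpha b\,\partial_\beta\ln\sigma^2,\qquad\chi_j=\partial_tw_j+\partial_x(fw_j).\tag{15}$$

The term of order $n^{-4/3}$ does occur in this class. Take $dX=-\alpha X\,dt+e^{\beta t/2}dW$ with known $X(0)$, $\alpha^*\ne0$ and $\beta^*=0$. Then $V=t^2/2$, $\Gamma=-t/2$ and $Q=\alpha^2E[X(t)^2]/3>0$. The mean of $X(T_*)$ does not depend on $\beta$, while its variance decreases in $\alpha$ and increases in $\beta$. Hence $C<0$, and both $\kappa_1$ and $\kappa_2$ are positive. By Theorem 2(b), designs attaining the expansion place all but $O(n^{2/3})$ of their observations near $T^*$.

Theorem 3 of Lacko (2013) states that the difference between $\mathcal I(\tau)$ and
$$\widetilde{\mathcal I}(\tau)=\mathcal I(T_*)+\int\frac{E[\partial_\theta f\,\partial_\theta f^\top]}{\sigma^2}\,dt+\frac12\sum\varsigma(t_i)\varsigma(t_i)^\top,\qquad\varsigma=\partial_\theta\ln\sigma^2,$$
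tends to zero. The entries involving $\beta$ need the following correction.

**Proposition 3.** *For the linear equation under (A), along anchored designs with $\|\tau\|\to0$,*
$$\mathcal I(\tau)-\widetilde{\mathcal I}(\tau)\to\frac12\int\big(\partial_\theta b\,\varsigma^\top+\varsigma\,\partial_\theta b^\top\big)dt-\frac14\Big[\varsigma\varsigma^\top\Big]_{T_*}^{T^*}.$$

*Proof.* A transition is normal with mean $x+hf+O(h^2)$ and log-variance
$$\ln h+\ln\sigma^2+h\big(b+\tfrac12\partial_t\ln\sigma^2\big)+O(h^2).$$
Both expansions can be differentiated in $\theta$. The formula for the information in a normal distribution gives $K=\frac12\varsigma\varsigma^\top+hK_1+O(h^2)$, with
$$K_1=\frac{E[\partial_\theta f\,\partial_\theta f^\top]}{\sigma^2}+\tfrac12\big(\partial_\theta b\,\varsigma^\top+\varsigma\,\partial_\theta b^\top\big)+\tfrac14\partial_t(\varsigma\varsigma^\top).$$
Sum over the gaps. The sums of $\frac12\varsigma\varsigma^\top$ over left and over right endpoints differ by $-\frac12[\varsigma\varsigma^\top]_{T_*}^{T^*}$, and the claim follows. ∎

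The $\alpha\alpha$ block of this limit is zero, so Lacko's benchmark is correct and equals $\mathcal J_\infty$. The correction to the mixed block, however, enters $\kappa_1$.

## 6. Example: Gompertz growth

In the stochastic Gompertz model, the logarithm of the tumour size satisfies
$$dX(t)=\big(\alpha_1-\tfrac12\beta^2-\alpha_2X(t)\big)dt+\beta\,dW(t),\qquad X(0)\text{ known},$$
with growth rate $\alpha_1$, deceleration factor $\alpha_2$ and volatility $\beta>0$. Lacko (2013, Section 6) found numerically that equidistant designs can have low efficiency. We show that, to leading order, no choice of sampling times does better.

Here $V=2/\beta^2$ is constant. By Corollary 1, equidistant designs attain the optimal constant $\kappa_1=\beta^2C^\top GC/2$. Since $\partial_\beta f=-\beta\,\partial_{\alpha_1}f$, formula (15) gives
$$C=-\beta\,\mathcal J_\infty\begin{pmatrix}1\\0\end{pmatrix}+\frac{\partial_{\alpha_2}\ln\operatorname{Var}X(T_*)-|\mathcal D|}{\beta}\begin{pmatrix}0\\1\end{pmatrix}.\tag{16}$$
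The first entry of $C$ is negative. Thus $\kappa_1>0$ whenever $G$ is positive definite, as it is for D- and A-optimality. With known $\beta$, the minimal loss would be $O(n^{-2})$ by Theorem 2(c).

Take Lacko's values $\mathcal D=[1,2]$, $X(0)=0$ and $(\alpha_1,\alpha_2,\beta)=(1,3,1)$. Then
$$\mathcal J_\infty\approx\begin{pmatrix}1.603&-0.249\\-0.249&0.259\end{pmatrix},\qquad C\approx\begin{pmatrix}-1.603\\-1.080\end{pmatrix}.$$
The least eigenvalue of $\mathcal J_\infty$ is about $0.215$, with unit eigenvector about $(0.176,\,0.984)^\top$. For E-optimality this gives $\kappa_1\approx4.2$.

At $n=15$ the leading term of the loss is $0.28$, in line with the efficiency of a little over $70\%$ that Lacko reports. The term $-|\mathcal D|/\beta$ in (16) is the correction from Proposition 3. Without it the constant would be only about $0.30$.
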